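# Knapsack polytopes with two light weights are universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call an item of a binary knapsack light if its weight is at most half the capacity. When all light items have the same weight, the knapsack polytope has an explicit description based on weight reduction and weight division inequalities. We show that a second light weight can produce any rational polytope. Let $p<q$ be the light weights and let $\bar q=q/\gcd(p,q)$. If $p$ does not divide $q$, every rational polytope of dimension at most $\bar q/6-6$ is, up to affine equivalence, a cross-section of a normal cone of such a knapsack polytope. Its vertices then correspond to the facets through one face. The statement fails in dimension $12\bar q$, and it fails already in dimension four if $p$ divides $q$. Moreover, for fixed light weights with $p\nmid q$ and $\bar q\geqslant 96$, such as 2 and 97, testing membership in the knapsack polytope is $\mathcal P$-complete even with unary weights, although optimization needs only sorting and enumeration.

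**Keywords:** 0/1 Knapsack, Knapsack polytope, Weight reduction inequalities, Facets, Universality, Separation

## 1 Introduction

Let $N$ be a finite set of items with positive integer weights $a_i\leqslant b$, where the integer $b$ is the capacity. The knapsack set is $X=\{x\in\{0,1\}^N:\sum_{i\in N}a_ix_i\leqslant b\}$, and the knapsack polytope is $K=\mathrm{conv}(X)$. An item is *light* if $a_i\leqslant b/2$ and *heavy* otherwise, so a feasible solution contains at most one heavy item. The classical facets of $K$ come from covers (Balas, 1975; Wolsey, 1975) or from packs. For packs, Weismantel (1997) introduced the weight inequalities and the weight reduction inequalities, in which one heaviest item of the pack has its coefficient lowered. Bhowmik and Jayaswal (n.d.) lowered the coefficients of all the heaviest items at once, obtaining the $(\mathrm S,\delta)$ inequalities, and also proposed weight division inequalities.

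A long-standing aim of this work is to describe $K$ completely for as wide a class of weights as possible; see the survey by Hojny et al (2020). This has been achieved for two distinct weights (Weismantel, 1996), for divisible weights (Pochet and Weismantel, 1998), and for light items of weight one together with arbitrary heavy items (Weismantel, 1997). Bhowmik and Jayaswal (n.d.) extended the last result to any single light weight. For a fixed number of distinct weights, Köppe et al (2008) gave a description in an extended space, and Hojny and Roy (2024) separated lifted cover inequalities in polynomial time.

The next case has two light weights $p<q$ and arbitrary heavy items. We write $\mathcal K(p,q)$ for the class of knapsack polytopes in which every light item weighs $p$ or $q$, and we put $\bar q=q/\gcd(p,q)$. Optimization over this class is easy: sort each light class by profit, and enumerate the heavy item and the two numbers of light items. Hence the obstacle that Karp and Papadimitriou (1982) found for $\mathcal{NP}$-hard problems does not arise, and one might expect a few more families of inequalities to suffice.

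We prove instead that describing these polytopes includes describing all rational polytopes. Say that a polytope $Q$ *occurs* in $K$ if the normal cone of some face $F$ of $K$ is linearly isomorphic to the cone generated by $\{1\}\times Q$. The facets of $K$ through $F$ then correspond to the vertices of $Q$, with all incidences and linear dependencies preserved. Our results are as follows.

(i) If $p\nmid q$, every rational polytope of dimension $d$ with $\bar q\geqslant 6d+36$ occurs in a member of $\mathcal K(p,q)$, by a construction of polynomial size. In particular, every rational polytope occurs with light weights 2 and $q$ for all sufficiently large odd $q$.

(ii) Some rational polytope of dimension $12\bar q$ occurs in no member of $\mathcal K(p,q)$. If $p\mid q$, this happens already in dimension four.

(iii) For fixed $p\nmid q$ with $\bar q\geqslant 96$, the membership problem for $\mathcal K(p,q)$ is $\mathcal P$-complete, even with unary weights.

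Universality theorems are known for traveling salesman polytopes (Billera and Sarangarajan, 1996), three-way transportation polytopes (De Loera and Onn, 2006) and the local marginal polytope (Průša and Werner, 2015). For knapsacks, the closest results encode hard combinatorial problems in the digits of exponentially large weights (Pokutta and Van Vyve, 2013; Avis and Tiwary, 2015). With weights in binary, membership in a general knapsack polytope is $\mathcal{NP}$-complete (Chen and Zhu, 2022). Such encodings of $\mathcal{NP}$-hard problems are not available for $\mathcal K(p,q)$, so we encode a linear system in the coefficients of the valid inequalities.

In Section 2, we express normal cones through reduced weights. Section 3 proves (i), Section 4 proves (ii), and Section 5 proves (iii).

## 2 Reduced weights and normal cones

The normal cone of a nonempty face $F$ is the set of objective vectors that are maximized over $K$ at every point of $F$. Since $K$ is full-dimensional, this cone is pointed, and its extreme rays are the normals of the facets containing $F$.

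Let $L$ and $H$ be the sets of light and heavy items. For $c\in\mathbb R^L$ and $T\subseteq L$, write $c(T)=\sum_{i\in T}c_i$, and let
$$f_c(r)=\max\{c(T):T\subseteq L,\ a(T)\leqslant r\}.$$
For every $c\geqslant0$, the inequality
$$\sum_{i\in L}c_ix_i+\sum_{h\in H}\big(c(L)-f_c(b-a_h)\big)x_h\leqslant c(L)\tag{1}$$
is valid for $K$. When $L$ is a pack, its weight inequality, weight reduction inequalities and $(\mathrm S,\delta)$ inequalities are implied by (1) for particular reduced weights $c$. We ask which vectors $c$ give facets.

A *requirement* is a pair $(T,r)$ with $T\subseteq L$ and an integer $r\geqslant a(T)$. A vector $c$ *satisfies* it if $c(T)=f_c(r)$. Let $C(\mathcal R)$ be the cone of vectors satisfying all requirements in a set $\mathcal R$.

**Proposition 1.** *Let $\mathcal R$ be a set of requirements with $r\leqslant a(L)$ that contains $(L,a(L))$. Put $b=2a(L)$, and add one heavy item of weight $b-r$ for each $r<a(L)$ appearing in $\mathcal R$. Let $x(T,r)$ be the solution consisting of $T$ and that heavy item, or of $T$ alone if $r=a(L)$. Let $F$ be the smallest face of $K$ containing $x(T,r)$ for all $(T,r)\in\mathcal R$. Then the normal cone of $F$ consists of the coefficient vectors of (1) with $c\in C(\mathcal R)$, and it is linearly isomorphic to $C(\mathcal R)$.*

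*Proof.* Consider an objective with light part $c$ and coefficient $t_r$ on the item of weight $b-r$, and put $t_{a(L)}=0$. Its maximum over $K$ is $\max_r(f_c(r)+t_r)$. Hence it lies in the normal cone of $F$ exactly when
$$c(T)+t_r=c(L)\geqslant f_c(r)+t_r\qquad\forall (T,r)\in\mathcal R.$$
This says that $c\in C(\mathcal R)$ and $t_r=c(L)-f_c(r)$. On $C(\mathcal R)$ the last expression equals $c(L)-c(T)$, which is linear in $c$. Finally, the requirement $(L,a(L))$ is equivalent to $c\geqslant0$. □

Now let $L$ consist of $m$ items of weight $p$ and $n$ items of weight $q$, called $p$-items and $q$-items, and write $c=(u_1,\dots,u_m;v_1,\dots,v_n)$. We call $c$ *sorted* if $u$ and $v$ are nonincreasing and nonnegative. Let $T(i,j)$ consist of the first $i$ $p$-items and the first $j$ $q$-items. For sorted $c$, the value $f_c(r)$ is always attained by such a set.

**Example 1.** *Take $p=2$, $q=3$ and $c=(2,2,2,1,1,1;4,4,2,2,1,1)$. The value $f_c(9)=10$ is attained by $T(1,2)$, $T(3,1)$ and $T(0,3)$. The value $f_c(21)=19$ is attained by $T(4,4)$, $T(6,3)$ and $T(3,5)$. These sets, and those obtained by exchanging items of equal weight and coefficient, determine $c$ up to a multiple. By Proposition 1,*
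$$2(x_1+x_2+x_3)+x_4+x_5+x_6+4(x_7+x_8)+2(x_9+x_{10})+x_{11}+x_{12}+4x_{13}+13x_{14}\leqslant23$$
*defines a facet for the knapsack $2\sum_{i=1}^6x_i+3\sum_{i=7}^{12}x_i+39x_{13}+51x_{14}\leqslant60$.*

Exchange vectors are the basis of the description for two weights in Weismantel (1996). We mainly use the exchange of $q$ $p$-items for $p$ $q$-items. Define the window sums
$$A(i)=u_{i+1}+\dots+u_{i+q},\qquad B(j)=v_{j+1}+\dots+v_{j+p}$$
for $0\leqslant i\leqslant m-q$ and $0\leqslant j\leqslant n-p$. A pair $(i,j)$ with $A(i)=B(j)$ is a *tie*. Its *box* is the set of integer pairs in $[i,i+q]\times[j,j+p]$. Its *rate* is $\mu=A(i)/(pq)$, and its *excess* is
$$\sum_{l=i+1}^{i+q}(u_l-\mu p)^++\sum_{l=j+1}^{j+p}(v_l-\mu q)^+.$$

**Proposition 2.** *Let $p$ and $q$ be coprime and let $c$ be sorted. If the excess of a tie is at most its rate, then $c$ satisfies $(T(i',j'),pi'+qj')$ for every $(i',j')$ in its box.*

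*Proof.* Let the tie be $(i,j)$. Put $\tilde U(s)=\sum_{l\leqslant s}(u_l-\mu p)$ and $\tilde V(t)=\sum_{l\leqslant t}(v_l-\mu q)$, so that
$$c(T(s,t))=\mu(ps+qt)+\tilde U(s)+\tilde V(t).$$
The function $\tilde U$ is concave and $\tilde U(i)=\tilde U(i+q)$. Thus it is at least $\tilde U(i)$ on $[i,i+q]$ and at most $\tilde U(i)$ outside $(i,i+q)$. It never exceeds $\tilde U(i)$ by more than the first sum in the excess. The analogous statements hold for $\tilde V$.

Compare $T(i',j')$ with another set $T(s,t)$ of no greater weight. If $T(s,t)$ is lighter, it loses at least $\mu$ in the first term and gains at most the excess in the other two. If the weights are equal, then $(s-i',t-j')$ is a nonzero integer multiple of $(q,-p)$. In that case $s\notin(i,i+q)$ and $t\notin(j,j+p)$, so $\tilde U(s)\leqslant\tilde U(i')$ and $\tilde V(t)\leqslant\tilde V(j')$. □

## 3 Universality of two light weights

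Consider an ordered list of linear constraints in nonnegative variables, in which every variable appears. The sign constraints are not part of the list. A variable is *live* from the first to the last constraint in which it appears. The *width* of the system is the largest number of variables live at one constraint. In particular, a system in $d$ variables has width at most $d$.

We first remove large coefficients by binary expansion. This is a standard step, used also by De Loera and Onn (2006) and Průša and Werner (2015).

**Proposition 3.** *Let $Q=\{y\geqslant0:Dy\leqslant D_0\}$ be bounded, where the system is integral and has width at most $w_0$. One can construct in polynomial time a system $M\xi=0$ of width at most $w_0+5$ such that*
$$Q'=\{\xi\geqslant0:M\xi=0,\ \xi_1=1\}$$
*is mapped bijectively onto $Q$ by a coordinate projection. Each row of $M$ has at most three nonzero entries, all equal to $\pm1$, and $\xi_1$ appears in the first row.*

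*Proof.* Begin with a row $z=\xi_1$, where $z$ is a new variable. Treat the inequalities in order. Write each as $\ell_1\leqslant\ell_2$, where $\ell_1$ and $\ell_2$ are linear forms in $\xi_1$ and $y$ with nonnegative integer coefficients.

Evaluate $\ell_1$ and then $\ell_2$ by Horner's rule on the binary digits of the coefficients. An evaluation starts with a row $z=0$. An addition is a row $z'=z+y_l$ or $z'=z+\xi_1$, and a doubling is a pair of rows $z'=z$ and $z''=z+z'$. Each row introduces a new variable. Finish with a row stating that the two results differ by a new slack variable.

At each row, the live variables are among $\xi_1$, the $y_l$ that are live at the current inequality, and at most four others. All new variables are affine functions of $y$, and they are all nonnegative for $y\in Q$. □

**Theorem 4.** *Let $Q=\{y\geqslant0:Dy\leqslant D_0\}$ be bounded and possibly empty, where the system is integral and has width at most $w_0$. Let $p<q$ satisfy $p\nmid q$ and $\bar q\geqslant6w_0+36$. Then $Q$ occurs in some $K\in\mathcal K(p,q)$.*

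*More precisely, there are a face $F$ of $K$ and an injective affine map $y\mapsto c(y)$ on $Q$ with the following properties.*

(i) *The nonzero vectors in the normal cone of $F$ are exactly the positive multiples of the coefficient vectors of (1) with $c=c(y)$, $y\in Q$.*

(ii) *Each coordinate of $y$ is a fixed multiple of the difference of two entries of $c(y)$.*

(iii) *The number of items and $b/\gcd(p,q)$ are bounded by a polynomial in $\bar q$ and the encoding length of the system.*

The idea is to store the variables in the differences $u_i-u_{i+1}$. The coefficients $v$ are constant on blocks of length $p$, so $B$ is piecewise affine. Three ties within one affine piece of $B$ impose a linear equation on $u$. We use these equations to carry the variables along the sequence $u$ and to check the rows of $M$ one at a time.

*Proof.* Scaling all weights and the capacity does not change $K$, so we may assume that $p$ and $q$ are coprime. Then $p\geqslant2$. Take $M$ and $Q'$ from Proposition 3, let $R$ be the number of rows of $M$, and put $w=w_0+5$. Thus $q\geqslant6(w+1)\geqslant36$. By Cramer's rule and Hadamard's inequality, all coordinates of points of $Q'$ are at most $2^{R+1}$.

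Greedily assign to each variable $\xi_\nu$ a slot $\sigma(\nu)\in\{1,\dots,w\}$, with $\sigma(1)=1$, so that variables live at a common row have different slots. Choose integers $\alpha$ and $\beta$ with
$$\alpha p-\beta q=1,\qquad1\leqslant\alpha<q,\qquad1\leqslant\beta<p,$$
and set
$$k=\lfloor p/2\rfloor,\quad\gamma=\frac1{(p-1)(q-1)},\quad s=R+1+\lceil\log_2(3qRw)\rceil,\quad\varepsilon=2^{-s}\gamma.$$

*The $p$-items.* Define
$$P_l=q+l(q+1)\quad(0\leqslant l\leqslant s),$$
$$\pi(t,\sigma)=P_s+1+tq+6(\sigma-1)\quad(0\leqslant t\leqslant2R,\ 1\leqslant\sigma\leqslant w+1).$$
We call the numbers $P_l+1$ and $\pi(t,\sigma)$ *grid points*. Distinct grid points are at least 6 apart. Let $m=\pi(2R,w+1)+2$, and call $g_i=u_i-u_{i+1}$ the *step* at position $i$.

For $\xi\in Q'$, define $u=u(\xi)$ by $u_1=\beta$ and the following steps.

(a) *Initial steps.* The step at $P_l$ is $2^{-l}\gamma$, for $0\leqslant l\leqslant s$.

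(b) *Data steps.* Row $\rho$ of $M$ has two *layers*, $t=2\rho-1$ and $t=2\rho$. Each variable $\xi_\nu$ live at row $\rho$ has one step in each of these layers. If $M_{\rho\nu}=(-1)^{t+1}$, it is a step $\varepsilon\xi_\nu$ at $\pi(t,\sigma(\nu))-1$. Otherwise it is a step $\varepsilon\xi_\nu/2$ at $\pi(t,\sigma(\nu))$.

(c) *Reference steps.* Let $Z_t$ be the sum of the data steps of layer $t$. The step at $\pi(2\rho-1,w+1)$ is $Z_{2\rho-1}$, for $1\leqslant\rho\leqslant R$.

The positions in (a)–(c) are called *marked*, and they do not depend on $\xi$. All other steps are zero. Rule (b) gives
$$Z_{2\rho-1}-Z_{2\rho}=\tfrac\varepsilon2(M\xi)_\rho.\tag{2}$$
The data and reference steps sum to at most $3Rw2^{R+1}\varepsilon\leqslant\gamma/q$.

*The tests.* A *test* is a triple $(i^0,i^1,i^2)$, and $\tau=i^1$ is its *centre*. A sequence $u$ *passes* the test if
$$A(i^0)-A(i^1)=A(i^1)-A(i^2).$$
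We use three kinds of tests.

- *Transfer tests* $(\tau-2,\tau,\tau+2)$. There is one at $\tau=P_l+1$ for $0\leqslant l\leqslant s$. There is also one at $\tau=\pi(t,\sigma(\nu))$ whenever $\xi_\nu$ has steps in both layers $t$ and $t+1$.
- *Write tests* $(\tau-2,\tau,\tau+1)$, at $\tau=\pi(2\rho-2,w+1)$ for $1\leqslant\rho\leqslant R$.
- *Read tests* $(\tau-1,\tau,\tau+2)$, at $\tau=\pi(2\rho-1,w+1)$ for $1\leqslant\rho\leqslant R$.

Number the tests $(i_e^0,i_e^1,i_e^2)$, $e=1,\dots,E$, by increasing centre. Then $i_1^0=q-1$ and $i_E^2=m-q$, and consecutive centres are between 6 and $q+1$ apart.

Put $G(i)=A(i-1)-A(i)=g_i+\dots+g_{i+q-1}$, so that
$$G(i+1)-G(i)=g_{i+q}-g_i.\tag{3}$$
If all unmarked steps vanish, then (3) is zero unless $i$ or $i+1$ is a grid point. Hence, for every centre $\tau$, we have
$$G(\tau+1)=G(\tau+2)=G(\tau+3)=G(\tau+4)\tag{4}$$
as far as these terms are defined.

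**Claim 4.1.** *Let $u$ be nonincreasing, with $u_1=\beta$, $g_q=\gamma$ and all unmarked steps zero. Then $u$ passes all tests if and only if $u=u(\xi)$ for some $\xi\in Q'$.*

*Proof.* Let $\varphi(\tau)=g_{\tau-1}+2g_\tau+g_{\tau+1}$. By (3), the transfer test at $\tau$ says $\varphi(\tau)=\varphi(\tau+q)$. For $\tau=P_l+1$ with $l<s$, this reads $g_{P_l}=2g_{P_{l+1}}$. These tests are therefore equivalent to (a).

The other transfer tests say that $\varphi(\pi(t,\sigma(\nu)))$ has the same value in all layers of $\xi_\nu$, and that for $\nu=1$ this value is $g_{P_s}=\varepsilon$. Denote the common value by $\varepsilon\xi_\nu$. These tests are then equivalent to (b) for some $\xi\geqslant0$ with $\xi_1=1$.

Let $g$ be the step at $\pi(2\rho-1,w+1)$. At the write test of row $\rho$,
$$G(\tau-1)=G(\tau)=Z_{2\rho-1},\qquad G(\tau+1)=Z_{2\rho-1}+g,$$
so the test says $g=Z_{2\rho-1}$. At the read test of row $\rho$,
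$$G(\tau)=g+Z_{2\rho},\qquad G(\tau+1)=G(\tau+2)=Z_{2\rho},$$
so the test says $g=Z_{2\rho}$. By (2), the write and read tests together are equivalent to (c) and $M\xi=0$. □

*The $q$-items.* Take $n=(2E+1)p$, and divide the $q$-items into consecutive blocks of size $p$, numbered $0,\dots,2E$. If $v$ has the constant value $V_l$ on block $l$ for each $l$, then
$$B(lp+j)=(p-j)V_l+jV_{l+1}\qquad(0\leqslant j\leqslant p).\tag{5}$$
For $u=u(\xi)$, put $\Delta_e=A(i_e^0)-A(i_e^1)$, and define $v(\xi)$ by
$$V_0=\alpha,\qquad V_{2e-1}=A(i_e^0)/p,\qquad V_{2e}=V_{2e-1}-\Delta_e/k.\tag{6}$$
Let $c(\xi)=(u(\xi);v(\xi))$, which is affine in $\xi$. We call the following pairs *designated*:
$$(0,p-1)\qquad\text{and}\qquad\big(i_e^l,\ (2e-1)p+lk\big)\quad(1\leqslant e\leqslant E,\ l=0,1,2).$$

**Claim 4.2.** *For $\xi\in Q'$, the vector $c(\xi)$ is sorted, and every designated pair is a tie whose excess is at most its rate.*

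*Proof.* We have $A(0)=q\beta=p\alpha-1$ and $A(q-1)=q\beta-(q-1)\gamma$. Hence $V_1=\alpha-1/(p-1)$ and $B(p-1)=A(0)$. The other designated pairs are ties by (5), (6) and Claim 4.1.

All steps are nonnegative and their sum is at most $3\gamma$, so $u$ is nonincreasing and $u_m\geqslant1/2$. Let $\tau$ be the centre of test $e$. The sum $G(\tau+1)$ contains at most one initial step, and it does not contain the step at $P_0$. Thus $G(\tau+1)\leqslant\gamma/2+\gamma/q\leqslant\gamma$, and (4) gives
$$0\leqslant\Delta_e=A(i_e^1)-A(i_e^2)\leqslant2G(\tau+1)\leqslant2\gamma.$$
In particular $V_{2e-1}\geqslant V_{2e}$. Since $p/k\leqslant3$,
$$pV_{2e}\geqslant A(i_e^0)-3\Delta_e=A(i_e^2)-\Delta_e>0.$$
For $e<E$ we have $i_{e+1}^0\geqslant\tau+4$, so (4) also gives
$$pV_{2e+1}\leqslant A(\tau+4)=A(\tau+2)-2G(\tau+1)\leqslant A(i_e^2)-\Delta_e\leqslant pV_{2e}.$$
Hence $c(\xi)$ is sorted.

The tie $(0,p-1)$ has rate $\beta/p$. Only $v_p$ contributes to its excess, which is $\alpha-\beta q/p=1/p\leqslant\beta/p$.

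Every other designated tie has rate at least $u_m/p\geqslant1/(2p)$. Each of its two windows contributes to the excess the sum of the positive deviations from the mean of that window. This quantity is subadditive and vanishes on constant sequences. For a window of length $z$ with a single step $g$ after its first $t$ entries, it equals $gt(z-t)/z\leqslant g\min\{t,z-t\}$. We apply this bound to each step inside the two windows.

- The window of $p$-items has an initial step inside it only if $i_e^l$ is $P_h-1$ or $P_h+3$ for some $h$. There is then at most one such step, and it lies within distance 2 of an end. It contributes at most $2\gamma$.
- The data and reference steps contribute at most $q\cdot\gamma/q=\gamma$ in total.
- The window of $q$-items has at most one nonzero step inside it. That step equals $\Delta_e/k$ and lies within distance $k$ of an end, so it contributes at most $\Delta_e\leqslant2\gamma$.

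The excess is therefore at most $5\gamma\leqslant1/(7(p-1))\leqslant1/(2p)$. □

*The requirements.* Let $\mathcal R$ consist of $(L,a(L))$ and the following pairs, none of which depends on $\xi$.

(R1) The pairs $(T(i,j),pi+qj)$ with $(i,j)$ in the box of a designated pair.

(R2) The pairs obtained from one in (R1) by replacing the $p$-item $i$ with $i+1$, if $1\leqslant i<m$ is unmarked, or by replacing the $q$-item $j$ with $j+1$, if $p\nmid j$.

(R3) The pairs $(T,\alpha p)$, where $T$ is $T(\alpha,0)$, or $T(0,\beta)$, or is obtained from $T(0,\beta)$ by exchanging one item for another item of block 0.

**Claim 4.3.** *For every $\xi\in Q'$, we have $c(\xi)\in C(\mathcal R)$.*

*Proof.* The requirement $(L,a(L))$ holds since $c(\xi)\geqslant0$. Proposition 2 and Claim 4.2 give (R1). The replacements in (R2) change neither weight nor value.

Each set in (R3) has value $\alpha\beta$. A set of weight at most $\alpha p=\beta q+1$ with $i$ $p$-items and $j$ $q$-items has $j\leqslant\beta<p$. Its value is at most the integer
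$$\beta i+\alpha j=\frac{\beta(pi+qj)+j}{p}<\alpha\beta+1.$$
Hence (R3) holds. □

**Claim 4.4.** *Every nonzero $c\in C(\mathcal R)$ is a positive multiple of $c(\xi)$ for some $\xi\in Q'$.*

*Proof.* We have $c\geqslant0$. Consecutive designated pairs differ by at most $q$ in the first coordinate and by at most $2p-2k\leqslant p+1$ in the second. So each $i\in[0,m]$ is the first coordinate of a pair in one of their boxes, and each $j\in[p-1,n-1]$ is the second coordinate of such a pair.

For these indices, (R1) gives $u_i\geqslant u_{i+1}$ and $v_j\geqslant v_{j+1}$. By (R2), all unmarked steps vanish and $v$ is constant on each of the blocks $1,\dots,2E$. Since $1\leqslant\beta<p$, (R3) shows that $v$ is constant on block 0 too, and that $\alpha u_1=\beta V_0$. As $c$ is sorted and nonzero, we can scale it so that $u_1=\beta$ and $V_0=\alpha$.

For a designated pair $(i,j)$, the sets $T(i+q,j)$ and $T(i,j+p)$ have equal weight, and both appear in (R1). Hence $A(i)=B(j)$. For the first two designated pairs this reads
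$$q\beta=\alpha+(p-1)V_1,\qquad q\beta-(q-1)g_q=pV_1,$$
and so $g_q=\gamma$.

By (5), $B$ is affine on $[(2e-1)p,2ep]$. The three ties of test $e$ therefore show that $u$ passes that test. By Claim 4.1, $u=u(\xi)$ for some $\xi\in Q'$. The first two ties of each test now give (6), so $v=v(\xi)$. □

Apply Proposition 1 to $\mathcal R$, and identify $y\in Q$ with the corresponding $\xi\in Q'$. Claims 4.3 and 4.4 give (i). Rule (b) gives (ii) and the injectivity of $y\mapsto c(y)$. All vectors $c(y)$ lie in the hyperplane $u_1=\beta$, so $C(\mathcal R)$ is linearly isomorphic to the cone generated by $\{1\}\times Q$. Finally, $m=O(q(s+R))$, $n=O(p(s+Rw))$, $|H|\leqslant a(L)=pm+qn$ and $b=2a(L)$. This gives (iii). □

**Remark 1.** *A rational polytope of dimension $d$ is affinely equivalent to one in $\mathbb R^d_+$, so Theorem 4 applies with $w_0=d$. For example, every rational polygon occurs with light weights 2 and 49.*

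**Remark 2.** *The proof of Proposition 1 works for every $b\geqslant2a(L)$. If the bound on $b$ in (iii) is dropped, all heavy weights can therefore be placed above any prescribed fraction, less than one, of the capacity.*

## 4 Polytopes that do not occur

We now show that both hypotheses on $p$ and $q$ are needed. For $d\geqslant4$, let $\Gamma_d$ be the cone of real polynomials of degree at most $d$ that are nonnegative at $1,2,\dots,(d+1)^2$. It is the cone over a rational $d$-dimensional polytope $Q_d$, which is polar to a cyclic polytope.

Any $d+1$ of the forms defining $\Gamma_d$ are linearly independent. The polynomials $(z-k)^2$ and $(z-k)^2(z-k')^2$ show that each form defines a facet and that any two facets are adjacent. Hence each facet of $\Gamma_d$ has the following property:

$(\ast)$ It is a cone of dimension $d$ with $d(d+2)$ facets, and any $d$ of its facet normals are linearly independent.

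**Theorem 5.** *Let $p<q$ and $d\geqslant4$. If $p\mid q$ or $d\geqslant12\bar q$, then $Q_d$ occurs in no member of $\mathcal K(p,q)$.*

*Proof.* Suppose that a normal cone of $K\in\mathcal K(p,q)$ is isomorphic to $\Gamma_d$. Let $\chi_i$ denote the unit vectors, and let $\chi_H=\sum_{h\in H}\chi_h$. The cone has dimension $d+1$, so it contains at most $d+2$ nonzero vectors among $\chi_H$ and the $-\chi_i$. Each of these lies on at most $d$ facets of the cone. Since $d(d+2)<(d+1)^2$, some facet $\mathcal N$ contains none of them. It has property $(\ast)$, and it is the normal cone of a face $F$.

Apart from the constraints $x_i\geqslant0$, all facets of $K$ have nonnegative normals. Thus all vectors in $\mathcal N$ are nonnegative. Moreover, $F$ has a vertex with no heavy item and, for each $h\in H$, a vertex containing $h$.

Associate with each vertex of $F$ the requirement $(T,r)$, where $T$ is its set of light items and $r$ is the capacity left by its heavy item ($r=b$ if there is none). As in Proposition 1, restriction to $L$ maps $\mathcal N$ isomorphically onto the cone $C$ of vectors satisfying these requirements. Dividing the light weights and the capacities $r$ by $\gcd(p,q)$ and rounding the capacities down does not change $C$. So we may assume that $p$ and $q$ are coprime.

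**Claim 5.1.** *If two light items $i,i'$ have equal weight, then $c_i-c_{i'}$ does not take both signs on $C$.*

*Proof.* Otherwise, $c_i=c_{i'}$ at some relative interior point of $\mathcal N$. The optimal face of that point is $F$. So the transposition $S$ of $i$ and $i'$ preserves $F$ and $\mathcal N$, and $\chi_i-\chi_{i'}$ lies in the span of $\mathcal N$. For a facet normal $\phi$ of $\mathcal N$,
$$\phi(Sc)-\phi(c)=-\phi(\chi_i-\chi_{i'})\,(c_i-c_{i'}).$$
If $S$ preserves the facet, then $\phi\circ S=\phi$, and so $\phi(\chi_i-\chi_{i'})=0$. By $(\ast)$, there are at most $d-1$ such facets. Two pairs of facets exchanged by $S$ would give four normals spanning at most three dimensions, which $(\ast)$ excludes. Thus $\mathcal N$ has at most $d+1$ facets, a contradiction. □

Fix $c^*=(u^*;v^*)$ in the relative interior of $C$, and number the items so that $c^*$ is sorted. By Claim 5.1, every $c\in C$ is sorted and satisfies all equations $u_l=u_{l+1}$ and $v_l=v_{l+1}$ that hold at $c^*$. Each required set is optimal for $c^*$, so these equations give it the same value as the set $T(i,j)$ with the same numbers of items. Hence $C$ is defined by sortedness, these equations, and requirements of the form $(T(i,j),r)$. We consider two cases.

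**Case 1: $p=1$.** Put $u_l=0$ for $l>m$ and $g_l=u_l-u_{l+1}$. Then $A(m)=0$, and for $i<i'$ the difference $A(i)-A(i')$ is a nonnegative combination of $g_1,\dots,g_m$.

At capacity $r$, the best value with $j$ $q$-items exceeds the best value with $j-1$ of them by $v_j-A(r-qj)$. This quantity is nonincreasing in $j$, so optimality in $j$ needs only comparison with $j-1$ and $j+1$. It follows that $C$ is defined by constraints of the forms
$$g_l\geqslant0,\quad g_l=0,\quad v_j\geqslant v_{j+1},\quad v_j=v_{j+1},\quad v_j\geqslant A(i),\quad v_j\leqslant A(i).$$

The span of $C$ is defined by the constraints that are tight at $c^*$. They set some $g_l$ to zero, divide $v$ into runs of equal entries, and fix some runs at values $A(i)$. If a run is fixed at both $A(i)$ and $A(i')$, their difference involves only steps that vanish at $c^*$, so no further equation results. Thus $d$ is the number of nonzero steps of $u^*$ plus the number of runs that are not fixed.

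Consider the inequalities that are strict at $c^*$. Each nonzero step gives one, namely $g_l\geqslant0$. One that involves only fixed runs reads $A(i)\geqslant A(i')$ with $i<i'$, and is redundant. Each other run needs at most three: its strongest upper bound $A(i)$, its strongest lower bound $A(i')$, and a comparison with the next run. So $C$ has at most $3d$ facets, contrary to $(\ast)$.

**Case 2: $d\geqslant12q$.** We first use a standard test set argument (Graver, 1975) to make the requirements local. For sorted $c$, we show that a feasible pair $z=(i,j)$ is optimal if no feasible pair in $z+[-q,q]\times[-p,p]$ is better.

Let $z'$ be a better feasible pair at least $\ell_1$-distance from $z$, and suppose that it lies outside this range. If one of $\pm(q,-p)$ lies coordinatewise between $0$ and $z'-z$, call it $\delta$. Otherwise, let $\delta$ be the signed unit vector pointing towards $z'$ in a coordinate that is out of range. In both cases the weights of $z+\delta$ and $z'-\delta$ lie between those of $z$ and $z'$, so both pairs are feasible. By concavity in each coordinate, their values sum to at least the values of $z$ and $z'$. One of them is therefore better than $z$ and nearer than $z'$, a contradiction.

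For real $\mu$, let $i_\mu$ be the number of indices with $u^*_l>\mu p$, and let $j_\mu$ be the number with $v^*_l>\mu q$. A required pair $(i,j)$ cannot have $i\geqslant i_\mu+q$ and $j\leqslant j_\mu-p$, since exchanging $q$ $p$-items for $p$ $q$-items would improve it at $c^*$. Likewise, it cannot have $j\geqslant j_\mu+p$ and $i\leqslant i_\mu-q$. Hence
$$\big(i<i_\mu+q\ \text{ and }\ j<j_\mu+p\big)\quad\text{or}\quad\big(i>i_\mu-q\ \text{ and }\ j>j_\mu-p\big).$$
Call $u_l$ a *left* coordinate if $l\leqslant i_\mu+2q$ and a *right* coordinate if $l>i_\mu-2q$. Classify $v_l$ in the same way using $j_\mu\pm2p$. Each defining constraint of $C$, in its local form, uses only left or only right coordinates. At most $4(p+q)$ coordinates are both left and right.

Let $W_1$ and $W_2$ be the spaces of linear forms on the span of $C$ generated by the left and right coordinates. Suppose that a left form and a right form agree on $C$. Their difference is a combination of constraints tight at $c^*$, each of which is left or right. Moving these terms to the appropriate sides gives a representative that uses only common coordinates. Thus $\dim(W_1\cap W_2)\leqslant4(p+q)$, and
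$$\dim W_1+\dim W_2\leqslant d+4(p+q).$$

As $\mu$ decreases, the rank on $C$ of $u_1,\dots,u_{i_\mu},v_1,\dots,v_{j_\mu}$ grows from $0$ to $d$. It grows by at most two at a time, because coordinates of one class that agree at $c^*$ agree on $C$. Choose $\mu$ so that this rank is $4(p+q)+1$ or $4(p+q)+2$. Then
$$4(p+q)<\dim W_1\leqslant6(p+q)+2<d,$$
and hence $\dim W_2<d$ as well. Every facet normal of $C$ lies in $W_1$ or $W_2$. By $(\ast)$, each of these spaces contains at most $d-1$ of them. So $C$ has at most $2(d-1)$ facets, a contradiction. □

Theorems 4 and 5 together determine which families of light weight pairs are universal.

**Corollary 6.** *Let $\Pi$ be a set of pairs of positive integers $p<q$. Every rational polytope occurs in some member of $\bigcup_{(p,q)\in\Pi}\mathcal K(p,q)$ if and only if $q/\gcd(p,q)$ is unbounded over the pairs in $\Pi$ with $p\nmid q$.*

## 5 Complexity of separation

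With one light weight, the inequalities of Bhowmik and Jayaswal (n.d.) can be separated by sorting. We show that two fixed light weights can make exact separation as hard as linear programming. Since the weights are fixed, Theorem 4 requires a hard system of bounded width.

We start from the circuit value problem, as in the usual proofs that linear programming is $\mathcal P$-hard. Gate 1 is the constant 1, and every later gate is the NAND of two earlier, not necessarily distinct, gates. Deciding the value of the last gate is $\mathcal P$-complete under logarithmic-space reductions (Ladner, 1975; Greenlaw et al, 1995). To bound the width, we store a whole string of gate values in two numbers.

**Proposition 7.** *From such a circuit one can construct, in logarithmic space, an integral system of width at most 10 whose solutions lie in the unit cube, and which is feasible exactly when the last gate has value 1.*

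*Proof.* To *append* a variable $z$ to a pair $(s,\theta)$, introduce nonnegative variables $\omega,s',\theta'$ and the constraints
$$4s'=s+z,\quad16\theta'=\theta+2\omega+z,\quad z\leqslant1,\quad\omega\leqslant s,\quad3s+z-1\leqslant3\omega\leqslant z.$$
The result is the pair $(s',\theta')$. The constraints on $\omega$ are those of McCormick (1976) for the product $sz$.

Suppose that $z_1,\dots,z_l$ are appended successively to $(0,0)$. Then $s\in[0,1/3]$ throughout, and all variables lie in $[0,1]$. If every $z_i$ is binary, then $\omega=sz$ is feasible and forced at each stage. The final pair is then $(s,s^2)$ with $s=\sum_iz_i4^{i-l-1}$.

For arbitrary $z\in[0,1]$, we have
$$sz-\omega\leqslant\min\{sz,(\tfrac13-s)(1-z)\}\leqslant\tfrac13z(1-z),$$
where the last bound is the average of the two terms with weights $1-z$ and $z$. Consequently,
$$16(\theta'-s'^2)=\theta-s^2+2(\omega-sz)+z(1-z)\geqslant\theta-s^2+\tfrac13z(1-z).$$
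So a final pair with $\theta=s^2$ forces every $z_i$ to be binary, and then $s$ determines them all.

The system has one stage for each gate $t$. Stage $t$ appends fresh variables $z_{t,1},\dots,z_{t,t-1}$ to $(0,0)$. For $t>1$, it equates the result with the final pair of stage $t-1$ and imposes
$$z_{t,t}\geqslant1-z_{t,i},\qquad z_{t,t}\geqslant1-z_{t,j},\qquad z_{t,t}\leqslant2-z_{t,i}-z_{t,j},$$
where $i$ and $j$ are the inputs of gate $t$. For $t=1$, it imposes $z_{1,1}=1$. The stage ends by appending $z_{t,t}$.

By induction, the only solution has $z_{t,l}$ equal to the value of gate $l$. We finish by requiring $z_{t,t}=1$ for the last gate $t$. At any constraint, the live variables are among the six of one append operation, the two that end the previous stage, and the two inputs of the current gate. □

**Theorem 8.** *Fix $p<q$ with $p\nmid q$ and $\bar q\geqslant96$. Deciding whether a given rational point belongs to a given $K\in\mathcal K(p,q)$ is $\mathcal P$-complete under logarithmic-space reductions. This holds even when the weights and the capacity are written in unary, with the point written in binary.*

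*Proof.* Optimization over $K$ takes polynomial time, so membership is in $\mathcal P$ by the equivalence of optimization and separation (Grötschel et al, 1988).

For hardness, let $Q$ be the polytope of Proposition 7, and apply the construction of Theorem 4 with $w_0=10$. This construction lists marked positions, tests and requirements, and never evaluates $c(\xi)$. Since $p$, $q$, the width and the coefficients of the system are bounded, it runs in logarithmic space. The resulting weights are polynomially bounded.

Let $\bar x$ be the average of the points $x(T,r)$ over $(T,r)\in\mathcal R$. It lies in the relative interior of $F$. Put $\eta=2^{-|N|^2}/|\mathcal R|$, and consider the point $(1+\eta)\bar x$, which can also be written in logarithmic space.

If $Q\neq\emptyset$, then $\bar x$ satisfies with equality an inequality (1) that has $c(L)>0$. Hence $(1+\eta)\bar x\notin K$.

If $Q=\emptyset$, the normal cone of $F$ is $\{0\}$, so $\bar x$ is an interior point of $K$. By Cramer's rule, each facet of $K$ has an integral inequality $\zeta x\leqslant\zeta_0$ with $0\leqslant\zeta_0\leqslant|N|!\leqslant2^{|N|^2}$. Its slack at $\bar x$ is at least $1/|\mathcal R|$, while $\eta\,\zeta\bar x\leqslant\eta\zeta_0\leqslant1/|\mathcal R|$. Hence $(1+\eta)\bar x\in K$.

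Thus the point belongs to $K$ exactly when the last gate has value 0. Since $\mathcal P$ is closed under complement, the theorem follows. □

**Remark 3.** *Sorting, prefix sums and enumeration can be done in parallel, so optimization over $\mathcal K(p,q)$ is in $\mathcal{NC}$. By Theorem 8, separation over $\mathcal K(2,97)$ is not in $\mathcal{NC}$ unless $\mathcal{NC}=\mathcal P$.*

## 6 Conclusions and future directions

Passing from one light weight to two keeps optimization easy but changes the knapsack polytope completely. When $p\nmid q$, the reduced weights that give facets through a single face can reproduce the vertices of any rational polytope of dimension at most $\bar q/6-6$. The linear dependence on $\bar q$ is best possible, and the condition $p\nmid q$ cannot be dropped. A list of the facets for all pairs of light weights would therefore contain the vertex list of every rational polytope.

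Three questions remain open. The first is the correct constant between $1/6$ and $12$ in the dimension bound. The second is the complexity of membership for small pairs such as 2 and 3, which Theorem 8 does not cover. The third is to extend Corollary 6 to sets of more than two light weights.

## References

Avis D, Tiwary HR (2015) On the extension complexity of combinatorial polytopes. Mathematical Programming 153:95–115

Balas E (1975) Facets of the knapsack polytope. Mathematical Programming 8:146–164

Bhowmik S, Jayaswal S (n.d.) Weight reduction inequalities revisited. Preprint

Billera LJ, Sarangarajan A (1996) All 0-1 polytopes are traveling salesman polytopes. Combinatorica 16:175–188

Chen R, Zhu H (2022) The complexity of recognizing facets for the knapsack polytope. arXiv:2211.03311

De Loera JA, Onn S (2006) All linear and integer programs are slim 3-way transportation programs. SIAM Journal on Optimization 17(3):806–821

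Graver JE (1975) On the foundations of linear and integer linear programming I. Mathematical Programming 9:207–226

Greenlaw R, Hoover HJ, Ruzzo WL (1995) Limits to parallel computation: P-completeness theory. Oxford University Press

Grötschel M, Lovász L, Schrijver A (1988) Geometric algorithms and combinatorial optimization. Springer

Hojny C, Roy C (2024) Computational aspects of lifted cover inequalities for knapsacks with few different weights. arXiv:2412.14919

Hojny C, Gally T, Habeck O, et al (2020) Knapsack polytopes: a survey. Annals of Operations Research 292:469–517

Karp RM, Papadimitriou CH (1982) On linear characterizations of combinatorial optimization problems. SIAM Journal on Computing 11(4):620–632

Köppe M, Louveaux Q, Weismantel R (2008) Intermediate integer programming representations using value disjunctions. Discrete Optimization 5(2):293–313

Ladner RE (1975) The circuit value problem is log space complete for P. SIGACT News 7(1):18–20

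McCormick GP (1976) Computability of global solutions to factorable nonconvex programs: Part I. Mathematical Programming 10:147–175

Pochet Y, Weismantel R (1998) The sequential knapsack polytope. SIAM Journal on Optimization 8(1):248–264

Pokutta S, Van Vyve M (2013) A note on the extension complexity of the knapsack polytope. Operations Research Letters 41(4):347–350

Průša D, Werner T (2015) Universality of the local marginal polytope. IEEE Transactions on Pattern Analysis and Machine Intelligence 37(4):898–904

Weismantel R (1996) Hilbert bases and the facets of special knapsack polytopes. Mathematics of Operations Research 21(4):886–904

Weismantel R (1997) On the 0/1 knapsack polytope. Mathematical Programming 77:49–68

Wolsey LA (1975) Faces for a linear inequality in 0–1 variables. Mathematical Programming 8:165–178
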